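# Strong Selection Consistency of Bayesian Multivariate Variable Selection with a Non-Negligible Spike

Claude

*Autonomous unpublished manuscript*

## Abstract

When correlated traits are regressed on a large pool of predictors, a few strong effects often come with many tiny ones. Consistency theory for continuous spike and slab priors asks the tiny effects, and the spike that models them, to be negligible in total. We remove both requirements for the Bayesian multivariate variable selection (BMVS) posterior of Dai et al. Strong selection consistency is proved with all variance parameters integrated out, with growing numbers of responses and active predictors, and with no bound on the largest eigenvalue of the design. For fixed signals, the aggregate spike parameter $p\tau_0^2$, previously required to vanish, may have order $n^2/\log p$, and this order is optimal. For isotropic designs we find the exact threshold, which is given by water-filling. In particular, the recommended hyperparameters are consistent up to an explicit multiple of $n^3/\log n$ predictors and inconsistent beyond it. A counterexample shows that the original consistency theorem needs a different identifiability condition.

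## 1. Introduction

Genome-wide association studies often relate $q$ correlated phenotypes of $n$ subjects to $p\gg n$ markers. The aim is to find the small set $t$ of markers with appreciable effects. The other markers may jointly explain a fixed share of the variance, and population structure may give the design matrix $X$ very large singular values.

Spike and slab priors attach an indicator $Z_i$ to each predictor. George and McCulloch [2] used two normal components, with variances proportional to $\tau_0^2$ and $\tau_1^2$. Narisetty and He [3] let these depend on $n$ and proved *strong selection consistency*, meaning that the posterior probability of $t$ tends to one. They require $\tau_0^2\|X\|^2\to0$, which for standardized columns implies $p\tau_0^2\to0$. When the error variance is unknown, they also cap the model size. The later theories of Song and Liang [4] and Jiang and Sun [5] likewise treat the spike as an approximate point mass, while Skinny Gibbs [6] changes the posterior itself. With a point-mass spike, Yang et al. [7] allow the inactive part of the mean to have squared norm $O(\log p)$.

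For grouped predictors and multivariate responses, selection consistency was obtained by Yang and Narisetty [8] and Ning et al. [9]. Jeong and Ghosal [10] cover random effects within independent clusters, and Cao and Lee [11] analyze a two-step procedure. The last three works use point-mass spikes. The Bayesian sparse linear mixed model [12] deliberately uses a non-negligible normal spike, but we know of no strong selection consistency theorem in that regime.

The closest work is that of Dai et al. [1], who extend [3] to multivariate responses. Their theorem assumes that $q$ and $|t|$ are fixed, that $\tau_0^2\|X\|^2\to0$, and that $\|X_{t^c}\beta_{t^c}\|_F=O(1)$. It does not cover their recommended choice $\tau_0^2\asymp1/n$.

In this article we determine what the BMVS posterior does when the spike is not negligible. The governing quantity is $\rho=2\alpha_2p\tau_0^2/(nq)$, where $\alpha_2$ is the scale of the inverse gamma hyperprior. Write $\beta_{\min}=\min_{i\in t}\|\beta_i\|$.

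- **Theorem 1** gives a sufficient and a necessary condition for strong selection consistency when $|t|q\log p=o(n)$. For a broad class of correlated designs, both take the form $n\beta_{\min}^2\gtrsim(1+\rho)q\log p$. Thus $p\tau_0^2$ can grow to order $nq$ at no cost in the rate, and $\|X_{t^c}\beta_{t^c}\|_F^2$ may then have order $nq$. The model size is not capped.
- **Theorem 2** identifies the noise covariance that the posterior effectively uses and gives the exact selection threshold for isotropic designs. Corollary 1 applies it to the recommended hyperparameters.
- **Proposition 2** shows that the theorem of [1] is false as stated, so some change in its hypotheses is unavoidable.

The conditions, theorems and proofs are in Section 5. We use the posterior ratios and the division of the model space from [3], the mixed-model representation of [12], and the testing method of [13]. The main new device is Lemma 4, which converts the inverse gamma hyperprior into artificial noise added to the data.

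## 2. Methodology

### 2.1 Prior distributions and hyperparameters

The working model of [1] is $Y=X\beta+E$, where $Y$ is $n\times q$, $X$ is $n\times p$, and the rows of $E$ are independent $\mathcal N_q(0,\Sigma)$. The prior $\Pi$ is

$$\beta_i\mid\sigma_\beta^2,Z_i\sim\mathcal N_q(0,\sigma_\beta^2\tau_{Z_i}^2I_q),\quad Z_i\sim\mathrm{Bernoulli}(\phi),\quad\sigma_\beta^2\sim IG(\alpha_1,\alpha_2),\quad\Sigma\sim IW(\nu,\Lambda).$$

With $\hat\sigma^2$ the average sample variance of the responses, the recommended values are

$$\tau_0^2=\frac{\hat\sigma^2}{10n},\qquad\tau_1^2=\hat\sigma^2\max\Big\{\frac{(pq)^{2.1}}{100n},\log n\Big\},\qquad\nu=q+1,\qquad\Lambda=I_q.\tag{1}$$

Except in Corollary 1, the hyperparameters are non-random.

### 2.2 Posterior distributions

Put

$$G=\frac{XX'}p,\quad w=p\tau_0^2\sigma_\beta^2,\quad a=\alpha_2p\tau_0^2,\quad\rho=\frac{2a}{nq},\quad g=\frac{\tau_1^2-\tau_0^2}{p\tau_0^2},$$

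so that $w\sim IG(\alpha_1,a)$. Let $\theta=(w,\Sigma)$, and identify $Z$ with a subset $k$ of $\{1,\dots,p\}$. After integrating out $\beta$, the vector $\mathrm{vec}\,Y$ is centered normal with covariance

$$C_{k\theta}=V_\theta+wg\,I_q\otimes X_kX_k',\qquad V_\theta=\Sigma\otimes I_n+wI_q\otimes G.$$

Denote this law by $\mathbb P_{k\theta}$ and its density by $f_{k\theta}$. For a set $\mathcal B$ of pairs $(k,\theta)$, let $\mathcal I(\mathcal B)=\int_{\mathcal B}f_{k\theta}(Y)\,d\Pi$, and let $\mathcal I$ be the integral over all pairs. Then $\Pi(\mathcal B\mid Y)=\mathcal I(\mathcal B)/\mathcal I$.

### 2.3 The effective covariance

Variance priors are known to distort the estimated noise level in high dimensions [14]. Here the distortion can be computed. Let the true noise covariance $\Gamma$ have eigenvalues $\gamma_1,\dots,\gamma_q$, and define $\omega$ by

$$\sum_{l=1}^q(\omega-\gamma_l)_+=q\rho.\tag{2}$$

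Let $M$ be the matrix obtained from $\Gamma$ by replacing each $\gamma_l$ with $\max(\gamma_l,\omega)$. This is the water-filling rule of information theory [15], and it gives $\rho I\le\omega I\le M\le(\rho+\|\Gamma\|)I$. Theorem 2 shows that $\Sigma+wI$ concentrates at $M$ when $G$ is close to the identity.

## 3. Examples

Conditions 1–5 and the separation $\Delta_n(K)$ are defined in Section 5. Probabilities in this section include the randomness of $X$.

### 3.1 Correlated predictors

**Proposition 1.** *Assume Condition 1 and $p\ge2n$. Let the rows of $X$ be independent $\mathcal N_p(0,\Sigma_X)$, where $\Sigma_X$ has unit diagonal and $\Sigma_X\ge c_XI$ for a constant $c_X>0$. There are $c,C_0>0$ such that, for each fixed $K$ and with probability tending to one, Condition 4 holds with $\lambda\ge c$, and $\Delta_n(K)\ge cn\beta_{\min}^2$. If also $\|\Sigma_X\|=o(p/n)$, then $\|G-I\|\to0$ in probability.*

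For these designs the two parts of Theorem 1 match, and the threshold is

$$n\beta_{\min}^2\asymp q\log p+\alpha_2\,p\tau_0^2\,\frac{\log p}{n}.$$

Equicorrelated and factor designs, for which $\|X\|^2\asymp np$, are included.

### 3.2 The recommended hyperparameters

**Corollary 1.** *Let $X$ have independent standard normal entries, with $p/n\to\infty$ and $\log p=o(n)$. Fix $q$, $t$, $\alpha_1$, the error covariance $\Sigma_0$, and $\beta_t$ with $\beta_{\min}>0$. Let $\beta_{t^c}=0$. Use (1) and any $\phi$ allowed by Condition 2. For fixed $\alpha_2$, put*

$$\bar\sigma^2=\frac{\operatorname{tr}\Sigma_0+\|\beta_t\|_F^2}q,\qquad p^*=\frac{5q\,\beta_{\min}^2}{(4.3q+6)\,\alpha_2\bar\sigma^2}\cdot\frac{n^3}{\log n}.$$

*Then $\Pi(Z=t\mid Y)$ tends in probability to one if $\limsup p/p^*<1$, and to zero if $\liminf p/p^*>1$. If instead $\alpha_2=n^2/p$, it tends to one for all such $p$.*

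### 3.3 A counterexample

**Proposition 2.** *Fix $q,\alpha_1,\alpha_2,\nu,\Lambda$ and $\delta>0$. Let $p=\lceil e^{\sqrt n}\rceil$, and let $W_1,\dots,W_p$ be independent $\mathcal N_n(0,I)$. Take $X_1=W_1$ and $X_i=(W_1+W_i)/\sqrt2$ for $i>1$. Let $Y=X_1\beta_1+E$, with $\beta_1\neq0$ fixed and independent standard normal errors. Choose $\tau_0^2=1/(pn^2)$, $n\tau_1^2=p^{2+3\delta}$ and $\phi=1/p$. For each fixed $\sigma_\beta^2$, Conditions 1–5 of [1] hold with probability tending to one. Nevertheless $\Pi(Z=t\mid Y)\to0$ in probability.*

The last step of the proof in [1] averages the conditional model probability against the prior of $(\sigma_\beta^2,\Sigma)$, where the posterior is required. In this example, it costs less to enlarge $\sigma_\beta^2$ and absorb the signal in the spike than to include $X_1$.

## 4. Discussion

A wide spike has two effects. It protects the posterior against a dense background of comparable size, even under strong population structure. It also raises the effective noise level, but this changes the rate only when $\alpha_2p\tau_0^2\gg nq$.

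Our hypotheses are not weaker than those of [1] in every respect. Identifiability is measured after whitening by $(I+G)^{-1/2}$, which excludes the example of Proposition 2. We assume $p\ge n$, a lower bound on $G$, no exact collinearity among small sets of columns, a polynomially bounded ratio $\tau_1^2/\tau_0^2$, and a slab wide enough for $\beta_t$. Theorem 1 needs a sufficiently large slab exponent, whereas Theorem 2 allows any positive exponent. The factor $q\log p$ is the threshold for this prior and is not claimed to be minimax when $q$ grows. We do not obtain exact constants for growing $q$ or for general $G$.

## 5. Appendix

We use the following notation.

- $X_i$ is a column of $X$ and $\beta_i$ is a row of $\beta$. For a model $k$, we write $d=|k\setminus t|$ and $h=|t\setminus k|$.
- $\|\cdot\|$ is the Euclidean or operator norm. Matrix inequalities, including the two-sided relation $A=(1+o(1))B$, refer to the positive semidefinite order.
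- $v=1+\rho$, $U=(I+G)^{-1/2}$, $L_1=\log(ng)$ and $L_0=\log\{ng\min(1,\rho)\}$.
- The constants $c,C>0$ may change from line to line, and $n$ is large. "Whp" means with probability tending to one.

Three standard facts are used.

**(F1)** [16, Lemma 1] If the $z_i$ are independent standard normal, $y_i\ge0$ and $\chi=\sum y_i(z_i^2-1)$, then each of the events $\chi\ge2\|y\|\sqrt x+2\|y\|_\infty x$ and $\chi\le-2\|y\|\sqrt x$ has probability at most $e^{-x}$. In particular, $\mathbb P(\chi_r^2\le r/2)\le e^{-r/16}$.

**(F2)** [17, Theorem 5.6] An $\ell$-Lipschitz function of a standard normal vector exceeds its mean by more than $\ell\sqrt{2x}$ with probability at most $e^{-x}$.

**(F3)** A normal vector whose covariance has $r$ eigenvalues at least $\sigma^2$ lies in a given ball of radius $R$ with probability at most $\{eR^2/(r\sigma^2)\}^{r/2}$. To see this, project on those eigenvectors and multiply the maximal density by the volume.

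### Conditions

Fix $C_0\ge2$. The design is non-random.

**Condition 1** (Dimensions). $p\ge n$, $|t|\ge1$ and $|t|q\log p=o(n)$.

**Condition 2** (Prior). $\alpha_1$ is fixed, $q\le\nu\le C_0q$, $C_0^{-1}I\le\Lambda\le C_0I$, $\phi=p^{-1+o(1)}$ and $p\phi=o(n)$. For constants $\delta_0,\delta_1>0$,
$$\delta_0\log p\le L_0\le L_1\le\delta_1\log p.$$

For example, the slab $n\tau_1^2\asymp p^{2+3\delta}$ of [1] satisfies this with $\delta_0=3\delta$ when $\alpha_2$ is fixed and $p^{-C}\le\tau_0^2\le1/n$.

**Condition 3** (True model). $Y=X_t\beta_t+N$, where $\|\beta_t\|_F^2\le\rho g$ and $\mathrm{vec}\,N\sim\mathcal N(\mu,V_0)$, with $\|\mu\|=O(1)$ and
$$C_0^{-1}I\le V_0\le C_0\,I_q\otimes(I+\rho G).$$

The vector $\mu$ covers the inactive effects allowed in [1]. The covariance bound also covers $N=X_{t^c}\beta_{t^c}+E$ when the rows of $\beta_{t^c}$ are independent $\mathcal N_q(0,\Psi/p)$, $\|\Psi\|\le C_0\rho$, and the error covariance has eigenvalues in $[C_0^{-1},C_0]$. For $\rho\asymp1$, this background can have expected squared norm of order $nq$.

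**Condition 4** (Design regularity). $\max_i\|X_i\|^2\le C_0n$, $G\ge C_0^{-1}I$, and
$$\lambda:=\min_{1\le|k|\le n/(C_0\log p)}\lambda_{\min}(X_k'X_k/n)\ge p^{-C_0}.$$

**Condition 5** (Isotropy, for Theorem 2 only). $q$ is fixed, $\log|t|=o(\log p)$, $\lambda\ge C_0^{-1}$, $\|G-I\|\to0$, and $\|V_0-\Gamma\otimes I_n\|\to0$ for a fixed positive definite $\Gamma$.

Identifiability is measured by
$$\Delta_n(K)=\min_{k\not\supset t,\ |k|\le K|t|}\ \frac1{|t\setminus k|}\min_B\|U(X_t\beta_t-X_kB)\|_F^2.$$

### Main lemma and theorems

For $b\ge1$, let
$$\Theta(b)=\{\theta:\ w\ge\rho/4,\ \ b^{-1}vI\le\Sigma+wI\le bvI\}.$$
For an $n\times q$ matrix $A$, put $\|A\|_\theta^2=\mathrm{vec}(A)'V_\theta^{-1}\mathrm{vec}(A)$. Let $P_k$ be the orthogonal projection, in this norm, on the matrices of the form $X_kB$. Given a non-random $\Theta\subset\Theta(b)$ and models $j\subset k$, define
$$D_k=\|(I-P_k)X_t\beta_t\|_\theta,\qquad\xi_{k,j}=\sup_{\theta\in\Theta}\|(P_k-P_j)N\|_\theta,\qquad\kappa=\frac{\lambda e^{L_0}}{8b(1+\|G\|)},$$
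$$T_-=q\log\kappa+2\log\frac{1-\phi}\phi,\qquad T_+=q\log(1+C_0^2ng)+2\log\frac{1-\phi}\phi.$$
Finally, let $\mathrm{PR}(k,j)=\Pi(Z=k\mid Y,\theta)/\Pi(Z=j\mid Y,\theta)$ for any two models.

**Lemma 1.** *Assume Conditions 3 and 4. For all $k$ and $\theta$, $\mathrm{PR}(k,k\cup t)\le e^{hT_+/2}$. Suppose also that $\theta\in\Theta$, $|k\cup t|\le n/(C_0\log p)$ and $\xi_{t,\emptyset}^2\le\kappa$. Then, with $j=k\cap t$,*

$$2\log\mathrm{PR}(k,t)\le-dT_-+hT_++9+\xi_{k\cup t,t}^2-(D_k-\xi_{k\cup t,k})_+^2,\tag{3}$$

$$2\log\mathrm{PR}(k,t)\le-dT_-+hT_++9+\Big(\sqrt{D_j^2-D_k^2}+\xi_{k,j}\Big)^2-(D_j-\xi_{t,j})_+^2.\tag{4}$$

*If moreover $k=t\setminus\{i\}$ with $i\in t$, then*

$$2\log\mathrm{PR}(k,t)\ge T_--9-(\|X_i\beta_i\|_\theta+\xi_{t,k})^2.\tag{5}$$

**Theorem 1** (Strong selection consistency). *There is $\delta_*$, depending only on $C_0$, such that the following hold under Conditions 1–4 with $\delta_0\ge\delta_*$.*

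1. *There are $K,C$, depending only on $C_0$ and $\delta_1$, such that $\Delta_n(K)\ge C(1+\rho)q\log p$ implies $\Pi(Z=t\mid Y)\to1$ in probability.*
2. *If $n\beta_{\min}^2\le(1+\rho)q\log p$, then $\Pi(Z=t\mid Y)\to0$ in probability.*

**Theorem 2** (Exact threshold). *Assume Conditions 1–5, with any $\delta_0>0$, and define $M$ through (2).*

1. *For each $\epsilon>0$ there is $c>0$ such that whp*
$$\Pi\big(\|M^{-1/2}(\Sigma+wI)M^{-1/2}-I\|>\epsilon\mid Y\big)\le e^{-cn}.$$
2. *Part 1 of Theorem 1 holds for suitable constants $K,C$.*
3. *Suppose that $\max_{|k|\le K|t|}\|X_k'X_k/n-I\|\to0$ for every fixed $K$, and put $S_i=n\beta_iM^{-1}\beta_i'$. Then, in probability,*
$$\Pi(Z=t\mid Y)\to\begin{cases}1&\text{if }\liminf\ \min_{i\in t}S_i/(qL_1+2\log p)>1,\\0&\text{if }\limsup\ \min_{i\in t}S_i/(qL_0+2\log p)<1.\end{cases}$$

The two thresholds in part 3 are asymptotically equal whenever $\rho\ge p^{-o(1)}$.

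The likelihood ratio for the shift $\mu$ has second moment $\exp(\mu'V_0^{-1}\mu)=O(1)$. Events of vanishing probability therefore keep that property under the shift, and we take $\mu=0$ in the proofs.

### Proof of Lemma 1

Completing the square gives

$$R_k:=\mathrm{vec}(Y)'C_{k\theta}^{-1}\mathrm{vec}(Y)=\min_B\Big\{\|Y-X_kB\|_\theta^2+\frac{\|B\|_F^2}{wg}\Big\}.\tag{6}$$

With $\mathrm{pen}(k)=\log|C_{k\theta}|-2\log\Pi(Z=k)$, we have
$$2\log\mathrm{PR}(k,j)=\mathrm{pen}(j)-\mathrm{pen}(k)+R_j-R_k.$$

Write $\Sigma=\sum_ls_lo_lo_l'$ with orthonormal $o_l$. Under $\mathbb P_{k\theta}$, the vectors $Yo_l$ are independent with covariances $C_{kl}=s_lI+wG+wgX_kX_k'$. Adding predictor $i$ multiplies $|C_{k\theta}|$ by $\prod_l(1+wgX_i'C_{kl}^{-1}X_i)$. Since $C_{kl}\ge wI/C_0$, the penalty increases by at most $T_+$. Together with $R_{k\cup t}\le R_k$, this proves the first assertion.

For $\theta\in\Theta(b)$ we have $wgn\ge ve^{L_0}/8$. For models within the stated size, the one-response version of (6) gives
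$$X_i'C_{kl}^{-1}X_i\ge\frac{\min_z\|X_i-X_kz\|^2}{bv(1+\|G\|)}\ge\frac{n\lambda}{bv(1+\|G\|)}.$$
So the penalty increases by at least $T_-$. Passing through $k\cup t$, we obtain $\mathrm{pen}(t)-\mathrm{pen}(k)\le-dT_-+hT_+$.

For any $j\subset t$, write $P_jN=X_j\tilde B$. The same eigenvalue bounds give $\|\tilde B\|_F^2/(wg)\le\|P_jN\|_\theta^2/\kappa\le1$. Also $\|\beta_t\|_F^2/(wg)\le4$. Taking $B=\beta_j+\tilde B$ in (6) yields

$$R_j\le\|X_{t\setminus j}\beta_{t\setminus j}+(P_t-P_j)N\|_\theta^2+\|(I-P_t)Y\|_\theta^2+9.\tag{7}$$

On the other hand, $R_k\ge\|(I-P_k)Y\|_\theta^2$ for every $k$. Hence (7) with $j=t\setminus\{i\}$ proves (5). With $j=t$, it shows that $R_t-R_k-9$ is at most
$$\|(P_{k\cup t}-P_t)Y\|_\theta^2-\|(P_{k\cup t}-P_k)Y\|_\theta^2=\|(P_k-P_{k\cap t})Y\|_\theta^2-\|(P_t-P_{k\cap t})Y\|_\theta^2.$$
Applied to $X_t\beta_t$, these four projections give squared norms $0$, $D_k^2$, $D_{k\cap t}^2-D_k^2$ and $D_{k\cap t}^2$. The triangle inequality now gives (3) and (4). ∎

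### Prefacing lemmas

Conditions 1–4 are in force. They imply $\|G\|\le\operatorname{tr}G\le C_0n$, so at least $n/2$ eigenvalues of $G$ are at most $2C_0$.

**Lemma 2.** *Suppose that $V_0\le\ell^2V_\theta$ on $\Theta$, that $j\subset k$, and that $X_k$ has full column rank. For $x>0$,*
$$\mathbb P\Big(\xi_{k,j}>C\sqrt{|k\setminus j|\,q\log(2+\|G\|)}+\ell\sqrt{2x}\Big)\le e^{-x}.$$
*Here $C$ depends only on $b$ and $C_0$, and $\ell=C$ is always admissible.*

*Proof.* Let $r_0=\rho/(4bv)$, and put $H_r=v\{(1-r)I+rG\}$ for $r_0\le r\le1$. Since $H_r\ge I/C_0$ and $H_r\ge\rho G/(4b)$, we have $H_r\ge c(I+\rho G)$. For $\theta\in\Theta(b)$,
$$s_lI+wG=\frac{s_l+w}vH_{r_l},\qquad r_l=\frac w{s_l+w}\in[r_0,1].$$
Thus $V_0\le CI_q\otimes H_r$ and $V_0\le CV_\theta$.

Define $F_j=H_r^{-1}-H_r^{-1}X_j(X_j'H_r^{-1}X_j)^{-1}X_j'H_r^{-1}$ and $J_r=F_j-F_k$. Then
$$\|(P_k-P_j)N\|_\theta^2\le b\sum_lo_l'N'J_{r_l}No_l.$$
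We dominate all the $J_r$ by one matrix. Differentiation in $r$ gives $\dot F_j=-F_j\dot HF_j$, and hence $\dot J=-J\dot HF_j-F_k\dot HJ$. Multiplied on both sides by $H^{1/2}$, each of $F_j,F_k,J$ becomes an orthogonal projection, the last of rank $|k\setminus j|$. Let $A_r$ be the matrix absolute value of $H^{1/2}\dot JH^{1/2}$. It follows that
$$\operatorname{tr}A_r\le2|k\setminus j|\,\|H^{-1}\dot H\|\le2|k\setminus j|\Big(C_0+\frac{\|G\|}{1+r\|G\|}\Big).$$
The non-random matrix $\bar J=J_{r_0}+\int_{r_0}^1H_r^{-1/2}A_rH_r^{-1/2}dr$ satisfies $J_r\le\bar J$ for every $r$. Therefore
$$\mathbb E\xi_{k,j}^2\le b\,\mathbb E\operatorname{tr}(N'\bar JN)\le Cq\Big(|k\setminus j|+\int_{r_0}^1\operatorname{tr}A_r\,dr\Big)\le C|k\setminus j|\,q\log(2+\|G\|).$$
Finally, $\xi_{k,j}$ is an $\ell$-Lipschitz function of $V_0^{-1/2}\mathrm{vec}\,N$, so (F2) applies. ∎

**Lemma 3.** *For every $Y$, $\Pi(w<\rho/4\mid Y)\le e^{-nq/2}$.*

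*Proof.* Given $k$ and $\Sigma$, the function $w^{nq/2}f_{k\theta}(Y)\propto|C_{k\theta}/w|^{-1/2}e^{-R_k/2}$ is nondecreasing in $w$. The conditional posterior of $w$ is therefore stochastically larger than $IG(\alpha_1+nq/2,a)$. So the probability is at most that of a unit-scale gamma variable of shape $\alpha_1+nq/2$ exceeding $4a/\rho=2nq$. Chernoff's inequality bounds this by $2^{\alpha_1+nq/2}e^{-nq}$. ∎

**Lemma 4.** *Let $Q\ge0$ be a $q\times q$ matrix with $\operatorname{tr}Q\le(1-1/n)q\rho$. Let $\mathrm{vec}\,\Xi\sim\mathcal N(0,Q\otimes G)$ be independent of $Y$, and put $Y^*=Y+\Xi$ and $V_*=V_0+Q\otimes G$. Suppose that non-random sets $\mathcal A,\mathcal B$ and a constant $c_*>0$ satisfy*
$$\mathbb P(Y^*\in\mathcal A)\to1,\qquad\sup_{(k,\theta)\in\mathcal B}\mathbb P_{k\theta}(\mathcal A)\le e^{-c_*nq}.$$
*Then $\log\mathcal I(\mathcal B)\le-\frac12\log|2\pi eV_*|-c_*nq+o_P(nq)$.*

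*Proof.* Since $C_{k\theta}\ge wI_q\otimes G$,
$$\log f_{k\theta}(Y)-\mathbb E_\Xi\log f_{k\theta}(Y^*)=\tfrac12\operatorname{tr}\{C_{k\theta}^{-1}(Q\otimes G)\}\le(1-1/n)\,a/w.$$
Let $\Pi'$ be the prior of $(k,\theta)$ with $a$ replaced by $a/n$. Then $d\Pi/d\Pi'=n^{\alpha_1}e^{-(1-1/n)a/w}$. Put $\bar f=\int_{\mathcal B}f_{k\theta}\,d\Pi'$. We obtain
$$\mathcal I(\mathcal B)\le n^{\alpha_1}\int_{\mathcal B}e^{\mathbb E_\Xi\log f_{k\theta}(Y^*)}d\Pi'\le n^{\alpha_1}e^{\mathbb E_\Xi\log\bar f(Y^*)}.$$
For the second inequality, apply Jensen's inequality to $f_{k\theta}/\bar f$, whose integral over $\mathcal B$ is one.

Let $f_*$ be the density of $Y^*$, and put $\mathcal L=\log(\bar f/f_*)(Y^*)$. Then $\mathbb Ee^{\mathcal L}\le1$ and $\mathbb E(e^{\mathcal L};\,Y^*\in\mathcal A)\le e^{-c_*nq}$. Using $x_+\le e^x$ separately on $\mathcal A$ and its complement,
$$\mathbb E(\mathcal L+c_*nq)_+\le2+c_*nq\,\mathbb P(Y^*\notin\mathcal A)=o(nq).$$
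By Markov's inequality, $\mathbb E_\Xi\mathcal L\le-c_*nq+o_P(nq)$. Finally, $\log f_*(Y^*)+\frac12\log|2\pi eV_*|$ has the law of $(nq-\chi^2_{nq})/2$, so its conditional mean given $Y$ is $O_P(\sqrt{nq})$. ∎

**Lemma 5.** *Let $m=\lfloor n/(400C_0\log p)\rfloor$. There are $b$ and $\delta_*$, depending only on $C_0$, such that $\delta_0\ge\delta_*$ implies $\Pi(|Z|\le m,\ \theta\in\Theta(b)\mid Y)\to1$ in probability.*

*Proof.* All constants in this proof depend only on $C_0$.

*Step 1: the prior of one eigenvalue.* The spectral decomposition of $\Sigma$, with unordered eigenvalues, has Jacobian proportional to $\prod_{l<l'}|s_l-s_{l'}|$. Given the eigenvectors and the other eigenvalues, the prior density of $s=s_l$ is thus proportional to
$$s^{-\nu'}e^{-o_l'\Lambda o_l/(2s)}\prod_{l'\ne l}\frac{|s-s_{l'}|}{1+s_{l'}},\qquad\nu'=\frac{\nu+q+1}2.$$
The product is at most $(1+s)^{q-1}$, and $q-1-\nu'\le-3/2$. So the total integral is at most $2^q\{1+(2C_0\nu')^{\nu'}\}$.

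Moreover, $\int_1^2\log\{|s-x|/(1+x)\}\,ds\ge-C$ for all $x\ge0$. By Jensen's inequality, the integral over $[1,2]$ is at least $e^{-Cq}$. Hence

$$\Pi(1\le s_l\le2\mid\text{eigenvectors, other eigenvalues})\ge e^{-Cq\log(2q)}=e^{-o(n)}.\tag{8}$$

Iterating over $l$ gives $\Pi(I\le\Sigma\le2I)\ge e^{-o(nq)}$.

*Step 2: the denominator.* Restrict $\mathcal I$ to $Z=t$, $I\le\Sigma\le2I$ and $v\le w\le2v$. We have $\Pi(Z=t)=e^{-o(n)}$. The interval for $w$ has prior probability at least a fixed multiple of $(a/v)^{\alpha_1}e^{-a/v}$, and $p^{-\delta_1}/4\le a/v\le nq/2$.

On this set, $R_t\le\|N\|_\theta^2+1\le2C_0nq$ whp, by (6) and $V_\theta\ge V_0/C_0$. The inequality of arithmetic and geometric means gives $\log|V_\theta|\le nq\log(Cv)$. The determinant bound in the proof of Lemma 1 gives $\log|C_{t\theta}|\le\log|V_\theta|+o(n)$. Thus whp

$$\log\mathcal I\ge-\tfrac12nq\log v-Cnq.\tag{9}$$

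*Step 3: large scales and large models.* Use Lemma 4 with $Q=\rho I/2$ and
$$\mathcal A=\{y:\|U(y-X_t\beta_t)\|_F^2\le4C_0vnq\}.$$
Here $vI/(2C_0)\le V_*\le2C_0vI_q\otimes(I+G)$, so $Y^*\in\mathcal A$ whp.

Under $\mathbb P_{k\theta}$, the covariance of $\mathrm{vec}(Uy)$ is at least $wI/(1+C_0)$. By (F3), $\mathbb P_{k\theta}(\mathcal A)\le(Cv/w)^{nq/2}$. If $|k|>m$, that covariance also has $mq$ eigenvalues at least $wgn\lambda/(1+\|G\|)$. For such $k$ and $w\ge\rho/4$, (F3) gives

$$\mathbb P_{k\theta}(\mathcal A)\le\Big\{\frac{Cn(1+\|G\|)}{m\lambda e^{L_0}}\Big\}^{mq/2}.\tag{10}$$

For large $\delta_*$ this is at most $e^{-mqL_0/4}\le e^{-c\delta_0nq}$. By taking $\delta_*$ and a constant $C_1$ large, we can make $c_*$ as large as we wish on
$$\mathcal B=\{w>C_1v\}\cup\{|k|>m,\ w\ge\rho/4\}.$$
Lemmas 3 and 4 and (9) now show that the posterior concentrates on $|Z|\le m$ and $\rho/4\le w\le C_1v$.

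*Step 4: two events.* Whp,

$$\|(I+\rho G)^{-1/2}N\|\le C\sqrt n.\tag{11}$$

This follows from $1/4$-nets of the two unit spheres, since each of the at most $9^{n+q}$ bilinear forms is normal with variance at most $C_0$. When $\rho\le1$, we also have whp

$$\min_z\|U(No-X_kz)\|^2\ge cn\quad\text{for all }\|o\|=1,\ |k|\le2m.\tag{12}$$

To prove this, fix $o$ and $k$. Intersect the spectral subspace on which $G\le2C_0I$ with the orthogonal complement of the columns of $UX_k$. The intersection has dimension at least $n/4$, and the projection of $UNo$ on it has covariance at least $cI$. By (F1), the bound fails with probability at most $e^{-n/64}$.

There are at most $e^{n/200}$ models of size at most $2m$. Since (11) gives $\|UN\|\le C\sqrt n$, it suffices to consider $o$ in a net of small fixed mesh, which has $e^{O(q)}$ points. A union bound proves (12).

*Step 5: the posterior of one eigenvalue.* Work on these events. Fix $k\supset t$ with $|k|\le2m$, and fix $w\in[\rho/4,C_1v]$. Condition as in (8). The likelihood of $s=s_l$ is proportional to $e^{-\psi(s)/2}$, where
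$$\psi(s)=\log|sI+\Omega|+(Yo_l)'(sI+\Omega)^{-1}Yo_l,\qquad\Omega=wG+wgX_kX_k'.$$
Let $s'\in[1,2]$. By (6) and (11), the quadratic term of $\psi(s')$ is at most $Cn$.

At least $n/4$ eigenvalues of $\Omega$ are at most $2C_0C_1v$. So for $s\ge C_2v$, with $C_2$ large,
$$\psi(s)-\psi(s')\ge\frac n4\log\frac{C_2}{2+2C_0C_1}-Cn\ge4n.$$
Next suppose that $x=s+w\le c_2\le1/4$, which forces $\rho\le1$. Using $\Omega\ge wI/C_0$, $sI+wG\le x(I+G)$, (6) and (12), we get
$$\psi(s)-\psi(s')\ge n\log\frac x{3C_0}+\frac{cn}x-Cn\ge4n$$
if $c_2$ is small.

By (8), these two ranges of $s$ have conditional posterior probability at most $e^{-2n+o(n)}$. Outside them, $s+w\in[v/b,bv]$ for a suitable $b$. Put $\mathcal E=\{\rho/4\le w\le C_1v\}\setminus\Theta(b)$. Summing over $l$,
$$\Pi(Z\supset t,\ |Z|\le2m,\ \theta\in\mathcal E\mid Y)\le e^{-n}.$$
The map $k\mapsto k\cup t$ is at most $2^{|t|}$-to-one. By the first assertion of Lemma 1,
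$$\Pi(|Z|\le m,\ \theta\in\mathcal E\mid Y)\le2^{|t|}e^{|t|T_+/2}e^{-n}=e^{-n+o(n)}.\qquad∎$$

### Proof of Theorem 1

Take $\Theta=\Theta(b)$ from Lemma 5, and put $u=q\log p$. For a constant $K\ge1$, divide the incorrect models into three classes.

- **Very large models:** $\mathcal M_1=\{k:|k|>m\}$.
- **Mainly overfitted models:** $\mathcal M_2=\{k\ne t:|k|\le m,\ d\ge Kh\}$.
- **Mainly underfitted models:** $\mathcal M_3=\{k:|k|\le m,\ d<Kh\}$. These satisfy $k\not\supset t$ and $|k|\le K|t|$.

**The models of $\mathcal M_1$.** Lemma 5 disposes of these, and also of $\theta\notin\Theta$.

**The models of $\mathcal M_2$ and $\mathcal M_3$.** At most $p^{d+h}$ models have given values of $d$ and $h$. Apply Lemma 2 with $x=2(d+h)\log p$. A union bound shows that whp, for all $k$ in these classes,

$$\xi_{k\cup t,t}^2+\xi_{k\cup t,k}^2\le C_3(d+h)u.\tag{13}$$

In particular, $\xi_{t,\emptyset}^2\le p\le\kappa$ if $\delta_*$ is large. Enlarge $C_3=C_3(C_0)$ so that $T_-\ge(\delta_0-C_3)u$. Also $T_+\le(\delta_1+3)u$.

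Take $\delta_*\ge2C_3+5$ and $K=\delta_1+C_3+7$. Since $(D-\xi)_+^2\ge D^2/2-\xi^2$, inequality (3) gives

$$2\log\mathrm{PR}(k,t)\le9-4(d+h)u+\{(Kh-d)u-D_k^2/2\}.$$

The term in braces is nonpositive on $\mathcal M_2$. On $\mathcal M_3$, the bound $V_\theta\le bvI_q\otimes(I+G)$ gives $D_k^2\ge h\Delta_n(K)/(bv)$. So the term is again nonpositive if $\Delta_n(K)\ge2bKvu$. Consequently
$$\sup_{\theta\in\Theta}\sum_{k\in\mathcal M_2\cup\mathcal M_3}\mathrm{PR}(k,t)\le e^{9/2}\sum_{(d,h)\ne(0,0)}p^{-(d+h)}\to0.$$
Integration against the posterior of $\theta$ proves part 1.

**Necessity.** Let $i$ attain $\beta_{\min}$. Since $V_\theta\ge vI/(bC_0)$ on $\Theta$, the hypothesis of part 2 gives $\|X_i\beta_i\|_\theta^2\le bC_0^2u$. By (5) and (13),
$$\inf_{\theta\in\Theta}2\log\mathrm{PR}(t\setminus\{i\},t)\ge(\delta_0-3C_3-2bC_0^2)u-9.$$
This tends to infinity if $\delta_*$ is large. Together with Lemma 5, it proves part 2. ∎

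### Proof of Theorem 2

Condition 5 gives $V_\theta=(1+o(1))(\Sigma+wI)\otimes I_n$ uniformly over all $\theta$. Also, $\omega$ and the eigenvalues of $M$ have order $v$.

**The denominator.** For fixed $\epsilon\in(0,1)$, restrict $\mathcal I$ to
$$Z=t,\qquad\omega\le w\le(1+\epsilon)\omega,\qquad\epsilon I\le\Sigma-(M-\omega I)\le2\epsilon I.$$
As $0\le M-\omega I\le\Gamma$, the prior probability of this set of $\Sigma$ is bounded below. As in Step 2 of Lemma 5, the whole set has prior probability at least $e^{-a/\omega-o(n)}$. On it, $M\le\Sigma+wI\le(1+C\epsilon)M$. Since $N'N/n\to\Gamma$ in probability, (6) gives
$$-2\log\mathcal I\le n\log|2\pi M|+n\operatorname{tr}(M^{-1}\Gamma)+2a/\omega+C\epsilon n+o_P(n).$$
Equation (2) says precisely that $2a/\omega=n\operatorname{tr}\{M^{-1}(M-\Gamma)\}$. As $\epsilon$ is arbitrary,

$$\log\mathcal I\ge-\tfrac n2\log|2\pi eM|-o_P(n).\tag{14}$$

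**Water-filling.** Use Lemma 4 with $Q=(1-1/n)(M-\Gamma)$. Then $V_*=(1+o(1))M\otimes I_n$, so the leading term in that lemma matches (14). Hence any $\mathcal B$ satisfying its hypothesis with some $c_*>0$ has posterior probability at most $e^{-cn}$ whp. We apply this twice, with $m'=\lfloor\epsilon'n/\log p\rfloor$ and a small fixed $\epsilon'\le1/(400C_0)$.

First take $\mathcal B=\{|k|>m',\ w\ge\rho/4\}$, and use the set $\mathcal A$ from Step 3 of Lemma 5, enlarging its constant if necessary. Now $\|G\|$ and $1/\lambda$ are bounded, and $n/m'=O(\log p)$. So (10), with $m'$ in place of $m$, is at most $e^{-cn}$ for any $\delta_0>0$.

Second, let $\mathcal B$ consist of the pairs with $|k|\le m'$ for which $|z'(\Sigma+wI)z-1|>\epsilon$ for some $z$ with $z'Mz=1$. Let $O_k$ be the Euclidean projection on the orthogonal complement of the columns of $X_{k\cup t}$. Put
$$\mathcal A=\big\{y:\ \big|\|O_kyz\|^2/n-1\big|\le\epsilon/4\ \text{ for all }|k|\le m',\ z'Mz=1\big\}.$$
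The range of $O_k$ has dimension $n-o(n)$. Under $\mathbb P_{k\theta}$, the vector $O_kyz$ is centered normal on that range, with covariance $(1+o(1))\,z'(\Sigma+wI)z\,I$. By (F1), $\mathbb P_{k\theta}(\mathcal A)\le e^{-c\epsilon^2n}$ on $\mathcal B$.

For $y=Y^*$ the covariance is $(1+o(1))I$. A quadratic form in the fixed dimension $q$ is controlled by a finite net. Thus (F1) gives $\mathbb P(Y^*\notin\mathcal A)\le Cp^{m'+1}e^{-c\epsilon^2n}$, which tends to zero if $\epsilon'$ is small.

Together with Lemma 3, this proves part 1 and shows that $\Pi(\mathcal M_1\mid Y)\le e^{-cn}$ whp.

Now let $\epsilon_n\to0$ slowly enough that the posterior concentrates on
$$\Theta=\{\theta:\ w\ge\rho/4,\ \|M^{-1/2}(\Sigma+wI)M^{-1/2}-I\|\le\epsilon_n\}.$$
This set lies in some $\Theta(b)$. On it, $V_\theta=(1+o(1))M\otimes I_n$, and we may take $\ell=1+o(1)$ because $M\ge\Gamma$. Furthermore,
$$T_-=qL_0+(2+o(1))\log p,\qquad T_+=qL_1+(2+o(1))\log p.$$
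Lemma 2 with $x=|t\setminus j|(\log|t|+\sqrt{\log p})$ shows that whp

$$\xi_{t,j}^2=o(|t\setminus j|\log p)\quad\text{uniformly over }j\subsetneq t.\tag{15}$$

In particular $\xi_{t,\emptyset}^2\le\kappa$, so Lemma 1 applies.

**A summation bound.** Fix $\epsilon>0$ with $(1+\epsilon)^2<1+q\delta_0/4$. Suppose that whp, throughout a class of models $k\neq t$,

$$\sup_{\theta\in\Theta}\mathrm{PR}(k,t)\le Cp^{-d(1+q\delta_0/4)-ch}\,e^{(1+\epsilon)\zeta_k^2/2},\tag{16}$$

where $\zeta_k$ is $\xi_{k\cup t,t}$ or $\xi_{k,k\cap t}$. We claim that the sum over the class tends to zero in probability.

Put $\eta=(1+\epsilon)^{-2}$. Integrating the tail in Lemma 2 gives $\mathbb Ee^{\zeta_k^2/(2+2\epsilon)}\le e^{Cd}$, where we use that $\zeta_k=0$ if $d=0$. Since $(\sum x_k)^\eta\le\sum x_k^\eta$, the sum of the right sides of (16) has $\eta$th moment at most
$$C\sum_{(d,h)\ne(0,0)}\big(e^Cp^{1-\eta(1+q\delta_0/4)}\big)^d\big(|t|p^{-c\eta}\big)^h\to0.$$
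This proves the claim.

**The models of $\mathcal M_2$.** Choose $K$ so that $T_--2T_+/K\ge(2+q\delta_0/2)\log p$. For $d\ge Kh$,
$$-dT_-+hT_+\le-d(T_--2T_+/K)-hT_+.$$
Thus (3) implies (16).

**The models of $\mathcal M_3$.** For part 2, (3) and (13) give $2\log\mathrm{PR}(k,t)\le Ch\log p-D_k^2/2$. This is at most $-4(d+h)\log p$ when $\Delta_n(K)$ is a large enough multiple of $v\log p$. We then sum as in Theorem 1.

For part 3, let $j=k\cap t$. Near-orthogonality of $X_{k\cup t}$ shows that both $D_j^2$ and $D_k^2$ equal $(1+o(1))\sum_{i\in t\setminus k}S_i$, uniformly over $\mathcal M_3$ and $\Theta$. Under the first signal condition, (4) and (15) give
$$2\log\mathrm{PR}(k,t)\le-dT_-+hT_++9+(1+\epsilon)\xi_{k,j}^2-(1-o(1))\sum_{i\in t\setminus k}S_i.$$
As $S_i\ge(1+c)T_+$ for all $i\in t$, this implies (16), and consistency follows.

Under the second signal condition, let $i$ minimize $S_i$. Then $\|X_i\beta_i\|_\theta^2=(1+o(1))S_i\le(1-c)T_-$. By (5) and (15), $\mathrm{PR}(t\setminus\{i\},t)\to\infty$ in probability, uniformly on $\Theta$. ∎

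### Proofs for Section 3

**Proof of Proposition 1.** By (F1), whp $\max_i\|X_i\|^2\le2n$. Writing $X=W\Sigma_X^{1/2}$ with $W$ standard normal gives $G\ge c_XWW'/p$. The smallest singular value of $W$ is at least $\sqrt p-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ [18, Theorem II.13]. Hence $G\ge cI$ whp.

Next use the representation $X=X^0+\sqrt{c_X}\,\tilde W$, where $\tilde W$ is standard normal and independent of $X^0$. Fix $k$, and put $H=I+X_{k^c}X_{k^c}'/p$. Let $O$ project on the eigenvectors of the $\lceil n/2\rceil$ smallest eigenvalues of $H$. This projection is independent of $\tilde W_k$, and the column bound implies $H^{-1}\ge O/5$.

For a unit vector $z$, conditionally on $X^0$ and $\tilde W_{k^c}$, the variable $\|OX_kz\|^2/c_X$ is noncentral chi-square. It is stochastically larger than the central one, so it falls below $n/4$ with probability at most $e^{-n/32}$. Take a union bound over $|k|\le cn/\log p$ and over $1/n$-nets of size at most $(3n)^{|k|}$. As $\|X_k\|\le2n$, we obtain whp $X_k'H^{-1}X_k\ge cnI$ for all these $k$. Woodbury's identity gives
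$$X_k'(I+G)^{-1}X_k=\{(X_k'H^{-1}X_k)^{-1}+I/p\}^{-1}\ge cnI.$$
This proves the bounds on $\lambda$ and $\Delta_n(K)$.

Finally, for a unit vector $x\in\mathbb R^n$ we have $X'x\sim\mathcal N_p(0,\Sigma_X)$. By (F1), $\mathbb P(|x'Gx-1|>\epsilon)\le2e^{-c\epsilon^2p/\|\Sigma_X\|}$ for $\epsilon<1$. A $1/4$-net of size at most $9^n$ completes the proof. ∎

**Proof of Corollary 1.** First replace $\hat\sigma^2$ in (1) by its probability limit $\bar\sigma^2$. Then
$$\rho=\frac{\alpha_2\bar\sigma^2p}{5qn^2},\qquad g\asymp p^{1.1},\qquad L_1=1.1\log p+\log n+O(1).$$
For either choice of $\alpha_2$, we have $\rho g\to\infty$ and $\log p\le L_0\le L_1\le3\log p$. By Proposition 1, Conditions 1–5 hold whp with $\Gamma=\Sigma_0$. Near-orthogonality holds because all entries of $X'X/n-I$ are uniformly $O_P(\sqrt{\log p/n})$. Also
$$\frac{n\beta_{\min}^2}{\rho+\|\Sigma_0\|}\le\min_{i\in t}S_i\le\frac{n\beta_{\min}^2}\rho.$$

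At $p=p^*$, we have $\rho\to\infty$ and $n\beta_{\min}^2/\rho=(4.3q+6)\log n$. For $p\le p^*$, the threshold $qL_1+2\log p$ is at most $(4.3q+6+o(1))\log n$. For $p\ge p^*$, we have $L_0=L_1$, and the threshold is at least $(4.3q+6-o(1))\log n$. Theorem 2 gives both conclusions for fixed $\alpha_2$. If $\alpha_2=n^2/p$, then $\rho$ is constant and $\min_iS_i\asymp n\gg\log p$, which gives the last conclusion.

Restoring $\hat\sigma^2$ leaves $g$ unchanged, and hence also the conditional posterior of $Z$ given $\theta$. It only replaces $a$ by $\hat a=a(1+o_P(1))$. The proof of Lemma 3 still shows that $w<\rho/4$ has vanishing posterior probability. On $w\ge\rho/4$ we have $|\hat a-a|/w=o_P(n)$ uniformly, so the two posteriors conditioned on this set differ by a factor $e^{o_P(n)}$. The exceptional sets of posterior probability $e^{-cn}$ in the proof of Theorem 2 therefore remain negligible, and the rest of that proof is unchanged. ∎

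**Proof of Proposition 2.** Conditions 1–3 of [1] are immediate. Their Condition 4 asks the Euclidean residual sum of squares of the signal, over models of bounded size that omit $X_1$, to exceed a constant multiple of $\log p$. The entries of $X'X/n$ converge uniformly to their expectations. The population residual variance of $X_1$ given $r$ other predictors is $1/(1+r)$. So these residual sums of squares have order $n$, as required.

Their upper eigenvalue condition holds because whp $\|X\|^2\le2np$, while $1/\tau_0^2=pn^2$ and $n\tau_1^2=p^{2+3\delta}$.

Their lower eigenvalue condition requires $\lambda_{\min}(X_k'X_k/n)$ to exceed a fixed negative power of $p$ on models of size at most $nq/\log p$. There are $e^{O(n)}$ such models, and we may add predictor 1 to each. Within any one of them, the squared distance of $W_i$ from the span of the other $W_j$ is chi-square with at least $n/2$ degrees of freedom. By (F3), it is below one with probability at most $e^{-cn\log n}$. Hence whp $\|W_kz\|\ge\|z\|_\infty$ for all these $k$ and all $z$. Since $X_kz=W_k\tilde z$ with $\|z\|_\infty\le2n\|\tilde z\|_\infty$, the minimum eigenvalues are at least $n^{-C}=p^{-o(1)}$.

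We now compare $t$ with the empty model. Conditionally on $W_1$, Chebyshev's inequality gives $\|G-(I+X_1X_1')/2\|\le n^{-2}$ whp. Consider the set where $|w-1|\le n^{-2}$ and $\|\Sigma-I/2\|\le n^{-2}$. As $a=\alpha_2/n^2$, its prior probability is at least $n^{-C}$. On this set,
$$V_\theta=(1+O(n^{-2}))\,I_q\otimes(I+X_1X_1'/2).$$
Thus $|V_\theta|\le Cn^q$, and completing the square gives
$$\|Y\|_\theta^2\le(1+O(n^{-2}))(\|E\|_F^2+2\|\beta_1\|^2).$$
If $f_0$ is the true density, it follows that whp $\int f_{\emptyset\theta}(Y)\,d\Pi(\theta)\ge n^{-C}f_0(Y)$. On the other hand, $\int f_{t\theta}(Y)\,d\Pi(\theta)/f_0(Y)$ has mean one. Therefore
$$\frac{\Pi(Z=t\mid Y)}{\Pi(Z=\emptyset\mid Y)}=O_P(n^C/p)\to0.\qquad∎$$

## References

[1] X. Dai, G. Fu, R. Reese, S. Zhao, Z. Shang, An approach of Bayesian variable selection for ultrahigh dimensional multivariate regression, arXiv:2111.07878.

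[2] E. I. George, R. E. McCulloch, Variable selection via Gibbs sampling, J. Amer. Statist. Assoc. 88 (1993).

[3] N. N. Narisetty, X. He, Bayesian variable selection with shrinking and diffusing priors, Ann. Statist. 42 (2014).

[4] Q. Song, F. Liang, Nearly optimal Bayesian shrinkage for high dimensional regression, arXiv:1712.08964.

[5] B. Jiang, Q. Sun, Bayesian high-dimensional linear regression with generic spike-and-slab priors, arXiv:1912.08993.

[6] N. N. Narisetty, J. Shen, X. He, Skinny Gibbs: a consistent and scalable Gibbs sampler for model selection, J. Amer. Statist. Assoc. 114 (2019).

[7] Y. Yang, M. J. Wainwright, M. I. Jordan, On the computational complexity of high-dimensional Bayesian variable selection, Ann. Statist. 44 (2016).

[8] X. Yang, N. N. Narisetty, Consistent group selection with Bayesian high dimensional modeling, Bayesian Anal. 15 (2020).

[9] B. Ning, S. Jeong, S. Ghosal, Bayesian linear regression for multivariate responses under group sparsity, Bernoulli 26 (2020).

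[10] S. Jeong, S. Ghosal, Unified Bayesian theory of sparse linear regression with nuisance parameters, arXiv:2008.10230.

[11] X. Cao, K. Lee, Scalable Bayesian inference on high-dimensional multivariate linear regression, arXiv:2508.16446.

[12] X. Zhou, P. Carbonetto, M. Stephens, Polygenic modeling with Bayesian sparse linear mixed models, PLoS Genet. 9 (2013).

[13] S. Ghosal, J. K. Ghosh, A. W. van der Vaart, Convergence rates of posterior distributions, Ann. Statist. 28 (2000).

[14] G. E. Moran, V. Ročková, E. I. George, Variance prior forms for high-dimensional Bayesian variable selection, arXiv:1801.03019.

[15] T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

[16] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000).

[17] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

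[18] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.
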